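\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\tmix}{\tau_{\rm mix}}
\newcommand{\trel}{\tau_{\rm rel}}
\newcommand{\ns}{\texttt{nextstate()}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Conductance and the cost of sampling from an unknown\\
reversible Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An algorithm is told the number $n$ of states of an irreducible symmetric
Markov chain, and may simulate a step from any state it has seen. It must
decide by itself when it holds a nearly uniform sample. Benjamini and Morris
did this for regular graphs in time $O^*(\sqrt n\,\tmix)$. We show that the
mixing time can be replaced by the inverse of the conductance $\Phi$, which
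can be quadratically smaller. For fixed accuracy, expected time
$O(\sqrt n\,\Phi^{-1}\log^2(2/\Phi))$ suffices, with no knowledge of $\Phi$.
Among symmetric chains this is optimal in the worst case, up to the
logarithmic factor. The upper bound extends to reversible chains whose
stationary probabilities can be evaluated, with $1/\pi_{\min}$ in place of $n$.
\end{abstract}

\section{Introduction}

A user of Markov chain Monte Carlo who has no bound on the mixing time must
learn from the simulation itself when to stop. For a completely unknown chain
there are procedures that do so \cite{aldous,lw,pw}, but they have to visit
essentially every state. Benjamini and Morris \cite{bm} observed that random
walk on a regular graph with a known number $n$ of vertices is easier. Like
Goldreich and Ron \cite{gr}, they count coincidences among the endpoints of
about $\sqrt n$ walks, and they obtain a nearly uniform vertex in time
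$O^*(\sqrt n\,\tmix)$. (The notation $O^*$ hides logarithms and the dependence
on the accuracy.) They showed that the factor $\sqrt n$ is needed, and
suggested that on a random regular graph the factor $\tmix$ is needed too.

Our subject is this second factor. For a lazy symmetric chain with conductance
$\Phi$, the mixing time lies between the orders $\Phi^{-1}$ and
$\Phi^{-2}\log n$ \cite{js}. The first is the time needed to get through a
bottleneck. The square appears because a random walk keeps retracing its steps.
We show that a sampling algorithm has to pay only for the bottleneck. For every
irreducible symmetric chain, whatever its degrees and transition probabilities,
expected time $O^*(\sqrt n/\Phi)$ suffices. For every value of
$\Phi\le 1/2$ there is a symmetric chain on which order $\sqrt n/\Phi$ is
necessary. If a lower bound $\varphi$ on $\Phi$ is given in place of $n$, the
same method estimates $n$ in time $O^*(\sqrt n/\varphi)$.

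The closest earlier work is by Ben-Hamou, Oliveira and Peres \cite{bop}. They
count intersections of whole trajectories, and on simple regular graphs they
estimate $n$ in $O(\sqrt n\,\trel^{3/4})$ steps, where $\trel$ is the
relaxation time. Given $n$, they estimate the $L^2$ mixing time in
$O^*(\sqrt n\,\tmix^{3/4})$ steps. In terms of conductance these bounds are
$O^*(\sqrt n\,\Phi^{-3/2})$. They also prove that their bound for $n$ cannot be
improved by an estimator that sees only independent walks from the starting
vertex. Their example is essentially an expander with its edges subdivided into
paths of length $\ell$. There the methods of \cite{bm}, of \cite{bop} and of
this paper take about $\sqrt n\,\ell^2$, $\sqrt n\,\ell^{3/2}$ and
$\sqrt n\,\ell$ steps respectively. We get below their lower bound by
restarting from states other than the initial one, which the model of \cite{bm}
permits. A variant of our sampler also runs in time
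$O^*(\sqrt n\,\trel^{3/4})$ on simple regular graphs. Replacing $\Phi^{-2}$ by
$\Phi^{-1}$ is also the aim of the lifted chains of Chen, Lov\'asz and Pak
\cite{clp}, but those are built from complete knowledge of the chain.

The idea is as follows. Let $S$ be the set of states seen so far, and let
$s=|S|$. A walk started in $S$ that spends only a fraction about $s/n$ of its
time there must have spread over the whole space. To observe this takes about
$n\trel/s$ steps, which is affordable if $s$ is large. (Growing a seed set
before walking is also the idea behind the quantum sampler of Apers
\cite{apers}.) However, new states may be expensive to find. We therefore draw
about $k$ transitions from each state that we meet, and contract the clusters
that these transitions form. For the purpose of the test, contraction replaces
$\trel$ by $O(k^{-1}\Phi^{-2}+\Phi^{-1})$. Given a budget $B$, we take $k=B/s$.
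If the contracted walk meets more than $2s$ states, then $S$ has doubled and we
start again. Otherwise the contraction has cost $O(B)$, and the main term in
the length of the test is
\[
 \frac ns\cdot\frac1{k\Phi^2}=\frac{n}{B\Phi^2},
\]
whatever $s$ may be. The two costs balance at $B=\sqrt n/\Phi$.

\section{Results}

\subsection{The Problem}

Let $P$ be an irreducible chain on a finite set $V$ with at least two states,
reversible with respect to $\pi$. Write $c(x,y)=\pi(x)P(x,y)=c(y,x)$ and
$c(A,A')=\sum_{x\in A,\,y\in A'}c(x,y)$. The conductance is
\[
 \Phi=\min\Bigl\{\frac{c(A,A^c)}{\pi(A)}:\ 0<\pi(A)\le\tfrac12\Bigr\}\le 1 .
\]
We put $\trel=1/(1-\lambda_2)$, where $\lambda_2$ is the second largest
eigenvalue, and we write $\pi_S$ for $\pi$ conditioned on $S$.

The algorithm receives a state $x_0$ and a procedure \ns, which returns an
independent sample from $P(x,\cdot)$ when called at $x$. A state is
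\emph{seen} if it is $x_0$ or has been returned by a call. Only seen states may
be passed to \ns\ or given as output. The algorithm is also told $\pi(x)$ for
each seen state $x$, and a number $N\ge 1/\min_x\pi(x)$. For a symmetric chain,
such as random walk on a regular graph, this just means that it is told
$N=n=|V|$. It is told nothing about $\Phi$ or the mixing time. Its output must
have a law within total variation distance $\eps$ of $\pi$, where
$0<\eps\le1/2$.

We charge one unit of time for a call to \ns, an arithmetic or dictionary
operation, a uniform or Poisson random variable, or a weighted choice from a
stored set. In particular, our upper bounds also bound the number of calls.

\subsection{Main Theorem}

\begin{theorem}\label{main}
There is an algorithm that, for every finite irreducible reversible chain given
as above, returns a sample within total variation distance $\eps$ of $\pi$ in
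expected time
\[
 O\Bigl(\frac{\sqrt N}{\eps^2\,\Phi}\,\log^2\frac1{\eps\Phi}\Bigr).
\]
The implied constant is absolute.
\end{theorem}

For fixed $\eps$, only the logarithmic factor can be improved in general. This
follows by slowing down the complete graph example of \cite{bm}.

\begin{theorem}\label{lower}
Let $n\ge100$ be even and let $0<\Phi\le1/2$. There is a symmetric $n$-state
chain with conductance $\Phi$ on which the following holds. Every algorithm
that has accuracy $1/3$ on all irreducible symmetric $n$-state chains makes at
least $\sqrt n/(200\,\Phi)$ calls in expectation.
\end{theorem}

\begin{proof}
Let $\alpha=2\Phi$. Let $P$ stay put with probability $1-\alpha$ and otherwise
jump to a uniform state. Its conductance is $\Phi$. Let $A$ be a uniformly
random set of $n/2$ states containing $x_0$. Define $P_A$ like $P$, except that
a jump goes to a uniform state in the current half, $A$ or $A^c$.

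Under either chain, the $j$th jump lands on a seen state with probability at
most $2j/n$. Otherwise, after averaging over $A$, it lands on a uniform unseen
state. Among the first $q=\lfloor\sqrt n/(10\alpha)\rfloor$ calls, the number
$M$ of jumps is binomial with parameters $q$ and $\alpha$. So the answers to
these calls under $P$ and $P_A$ can be coupled to agree except with probability
$\E[M(M+1)]/n\le0.03$.

Suppose the expected number of calls under $P$ is less than
$\sqrt n/(100\alpha)$. Then the algorithm stops within $q$ calls with
probability at least $0.9$. Hence for some $A$ it does so under $P_A$ with
probability at least $0.87$, and its output then lies in $A$. Make $P_A$
irreducible by mixing it with the uniform kernel, with a weight so small that
the first $q$ answers change with probability at most $0.01$. The output now
lies in $A$ with probability at least $0.86>\frac12+\frac13$, a contradiction.
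\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first describe the experiment that the algorithm repeats. Its parameters are
a nonempty set $S$ of seen states, an integer $B\ge1$ and a number $K\ge0$.
Throughout, $\sigma=\pi(S)$.

Let $G$ be the random graph on $V$ in which each pair $\{x,y\}$ of distinct
states is an edge with probability $1-e^{-Kc(x,y)}$, independently. Call its
components \emph{clusters}. Let $\Pi$ be the kernel that replaces a state by a
sample from $\pi$ conditioned on its cluster, and put
\[
 Q=\Pi\,\frac{I+P}2\,\Pi .
\]
Since $\Pi$ is an orthogonal projection in $L^2(\pi)$, the chain $Q$ is
reversible with respect to $\pi$ and has nonnegative spectrum, for every $G$.

To run $Q$ we generate $G$ only where it is needed. To \emph{open} a state $x$,
make a Poisson$(K\pi(x))$ number of calls at $x$, and join $x$ to every other
state returned that has not yet been opened. The numbers of calls that return
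the various states $y$ are independent and Poisson$(Kc(x,y))$. Thus each pair
is decided exactly once, when its first endpoint is opened, independently and
with the correct probability. After $x$ is opened, all its edges are known. We
find the cluster of a state by breadth-first search, opening states as we go,
and we store it for later use. If $K=0$, the clusters are single states and
nothing is opened.

An \emph{experiment} uses a fresh copy of $G$. Choose $J$ uniformly from
$\{1,\dots,B\}$ and $X_J$ from $\pi_S$. Run two independent copies of $Q$ from
$X_J$, one to produce $X_{J+1},\dots,X_B$ and one to produce
$X_{J-1},\dots,X_1$. Set
\begin{equation}\label{ydef}
 Z=\sum_{t=1}^B\one(X_t\in S),\qquad Y=\frac{Z}{\sigma B},\qquad
 D=\Bigl(1-\frac1Y\Bigr)^+ .
\end{equation}
We call $D\in[0,1]$ the \emph{score}. The experiment is \emph{interrupted} if
it is about to open a state that would bring the $\pi$-mass of its opened
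states above $2\sigma$. In that case the seen states have mass greater than
$2\sigma$. We will always have $K\le B/\sigma$. So opening takes at most
$2K\sigma\le2B$ calls in expectation, and the expected time of an experiment is
$O(B)$.

\medskip\noindent{\bf The algorithm.}
An \emph{exploration step} is one call, made at a state drawn from $\pi$
conditioned on the seen states. Let $\sigma_0=1/(\eps\sqrt N)$. If
$\sigma_0>1/8$, explore until the seen states have mass $1$, and output an
exact sample from $\pi$.

Otherwise, explore until the seen states have mass at least $\sigma_0$. Then
perform stages $i=1,2,\dots$, where stage $i$ uses
$B=B_i=2^i\lceil\sqrt N/\eps\rceil$ and consists of one or more \emph{trials}.
Number the trials consecutively across all stages. Trial $j$ is as follows.
\begin{enumerate}
\item Fix $S$ to be the set of states seen so far. Put $K=B/\sigma$ if
$\sigma\le B/N$, and $K=0$ otherwise.
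\item Perform $m_j=\lceil48\,\eps^{-1}\log(8j^2/\eps)\rceil$ independent
experiments. If one is interrupted, abandon the trial and begin another in the
same stage.
\item If the average score exceeds $\eps/8$, the trial \emph{fails}. Go on to
the next stage.
\item Otherwise the trial \emph{passes}. Perform one more experiment and output
its $X_B$, or output $x_0$ if that experiment is interrupted.
\end{enumerate}

\medskip\noindent{\bf Analysis of the algorithm.}
For the analysis we imagine that all the experiments of a trial are completed,
even after an interruption. Then their scores are always defined, and are
independent and identically distributed given the history before the trial.

Let $\Prob_*$ be the law under which $G$ is as above and, given $G$, the
sequence $X_1,\dots,X_B$ is a stationary path of $Q$. By reversibility, the
probability given $G$ that an experiment produces $x_1,\dots,x_B$ is
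\[
 \frac1B\sum_{t=1}^B\frac{\one(x_t\in S)}{\sigma}\;
 \pi(x_1)Q(x_1,x_2)\cdots Q(x_{B-1},x_B).
\]
So $Y$ is exactly the density of the law of $(G,X_1,\dots,X_B)$ with respect to
$\Prob_*$. Under $\Prob_*$ the state $X_B$ has law $\pi$. Hence, with
$v=\E_*(Y-1)^2$,
\begin{equation}\label{tv}
 \|\Prob(X_B\in\cdot)-\pi\|_{TV}\ \le\ \E_*(Y-1)^+\ =\ \E D\
 \le\ \tfrac12\sqrt v .
\end{equation}
The last step uses $\E_*(Y-1)^+=\frac12\E_*|Y-1|$.

Let $D'$ equal $1$ if the experiment is interrupted, and $D$ otherwise. Call a
trial \emph{unsafe} if $\E D'>\eps/4$. This is determined by its parameters. A
trial can pass only if the average of $D'$ is at most $\eps/8$. By the Chernoff
bound, if trial $j$ is unsafe then it passes with probability at most
$e^{-m_j\eps/32}\le\eps/(8j^2)$. Summing over $j$, the probability that some
unsafe trial passes is at most $\eps/4$.

Suppose instead that a safe trial passes. The final experiment is independent
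of the earlier ones. It is interrupted with probability at most
$\E D'\le\eps/4$, and by (\ref{tv}) the law of its $X_B$ is within
$\E D\le\eps/4$ of $\pi$. Altogether the error is at most $3\eps/4$. We show
next that the expected time is finite, so the algorithm stops almost surely.

\medskip\noindent{\bf Running time.}
If $S$ is the set of seen states, an exploration step finds a new state with
probability
\begin{equation}\label{explore}
 \frac{c(S,S^c)}{\pi(S)}\ \ge\ \Phi\,\min\Bigl\{1,\frac{\pi(S^c)}{\pi(S)}\Bigr\}.
\end{equation}
When $r$ states remain unseen, this is at least $\Phi r/N$. So the case
$\sigma_0>1/8$ takes expected time $O(N\log N/\Phi)$. This is within the
claimed bound, because there $\eps^{-2}>N/64$. When $\sigma_0\le1/8$, at most
$\sigma_0N$ new states are needed, and the exploration takes expected time
$O(\sqrt N/(\eps\Phi))$.

Each interruption more than doubles $\sigma$. In stages $1,\dots,i$ an
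interruption can occur only when $K>0$, hence only when
$\sigma_0\le\sigma\le B_i/N\le2^{i+1}\sigma_0$. So these stages contain at most
$i+2$ abandoned trials, and at most $2i+2$ trials in all. Given that stage $i$
is reached, its expected time is therefore
\begin{equation}\label{stage}
 O\bigl(i\,m_{2i+2}\,B_i\bigr)
 =O\Bigl(2^i\,\frac{\sqrt N}{\eps^2}\; i\log\frac i\eps\Bigr).
\end{equation}

The main estimate is Lemma \ref{variance} of the Appendix, which says that in
every trial
\begin{equation}\label{key}
 v\ \le\ 50\Bigl(\frac{N}{B^2\Phi^2}+\frac1{\sigma B\Phi}\Bigr).
\end{equation}
Put $\beta=2^i\Phi$. Since $B\ge2^i\sqrt N/\eps$ and $\sigma\ge\sigma_0$, we
get $v\le50\eps^2(\beta^{-2}+\beta^{-1})$. Let
$i^*=\lceil\log_2(4000/\Phi)\rceil$. For $i\ge i^*$, (\ref{tv}) gives
$\E D\le\eps/16$. By the Chernoff bound, trial $j$ then fails with probability
at most $e^{-m_j\eps/48}\le\eps/(8j^2)$. So a stage $i\ge i^*$, given that it
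is reached, ends in failure with probability at most $1/8$. Stage $i^*+r$ is
thus reached with probability at most $8^{-r}$. Summing (\ref{stage}) with
these weights gives a constant times its value at $i=i^*$. As
$2^{i^*}=O(1/\Phi)$, the theorem follows.
\end{proof}

\subsection{Counting}

The same experiment works when the roles of $n$ and $\Phi$ are exchanged.

\begin{theorem}\label{count}
Suppose that the chain is irreducible and symmetric, and that the algorithm is
given a number $0<\varphi\le\Phi$ but is not given $n$. There is an algorithm
that, with probability at least $3/4$, stops in time
$O\bigl(\eps^{-2}\varphi^{-1}\sqrt n\,\log^2(n/\eps)\bigr)$ and returns a
number $\hat n$ with $|n/\hat n-1|\le\eps$.
\end{theorem}

\begin{proof}
Let $s=|S|$ and always take $K=B/\sigma$. Then $K\pi(x)=B/s$, and an experiment
is interrupted when it needs to open more than $2s$ states. So it can be run
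without knowing $n$. It yields the number $sB/Z=n/Y$.

Put $a=10^{-5}\eps^2$. In stage $i=1,2,\dots$ let $R=2^i/a$ and
$B=\lceil R/\varphi\rceil$. First make $8B$ exploration steps. Then perform
trials, each with $S$ the current set of seen states, until one is completed
without interruption. The number of experiments in the $j$th trial overall is
the least odd integer above $8\log(20j^2)$. Let $\hat n$ be the median of
$sB/Z$ in the completed trial. Return $\hat n$ if $\hat n\le aR^2$, and
otherwise go on to the next stage.

By (\ref{explore}) and the Chernoff bound, the exploration ensures
$s\ge\min\{R,n/2\}$ except with probability $e^{-R}$. Put $\rho=n/R^2$. Then
(\ref{key}) gives $v\le100(\rho+1/R)\le100(\rho+a)$. Also
\[
 \E|Y-1|=\E_*\bigl[Y|Y-1|\bigr]\le v+\sqrt v .
\]
By the inequalities of Markov and Hoeffding, the median of $Y$ in trial $j$ is
within $4(v+\sqrt v)$ of $1$ except with probability $1/(20j^2)$. Hence, with
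probability at least $0.9$, in every stage
\[
 v\le100(\rho+a)\qquad\text{and}\qquad
 |n/\hat n-1|\le4(v+\sqrt v)\le2+6v .
\]
Assume this event. If the algorithm stops, then
$\rho\le a\,n/\hat n\le a(3+600\rho+600a)$, so $\rho\le4a$. Then $v\le500a$,
and $|n/\hat n-1|\le\eps$. Conversely, if $\rho\le a/2$ then the same accuracy
holds, so $\hat n\le2n\le aR^2$ and the algorithm stops. It therefore stops by
a stage with $R=O(\sqrt n/\eps+\eps^{-2})$.

There are at most $\log_2n$ interruptions in all, so there are
$O(\log(n/\eps))$ trials up to that stage. The expected time up to that stage
is thus within the claimed bound, and Markov's inequality completes the proof.
\end{proof}

\noindent{\bf Remarks:}
\begin{itemize}
\item For fixed $\eps$ and $d\ge3$, Theorem \ref{main} gives expected time
$O(\sqrt n)$ on a typical random $d$-regular graph. So the lower bound of order
$\sqrt n\,\tmix\asymp\sqrt n\log n$ suggested in \cite{bm} does not hold. The
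mixing time estimator of \cite{bop} already uses $o(\sqrt n\log n)$ steps on
these graphs.

\item Theorem \ref{main} is useful even when $\Phi$ is known. For a symmetric
chain with $\Phi\ll n^{-1/2}$, the bound $\sqrt n/\Phi$ is below both the
general bound $O^*(\Phi^{-2})$ for running the chain until it mixes and the
general bound $O^*(n/\Phi)$ for finding all its states.

\item Let $H$ be the maximal expected hitting time. Alternate the initial
exploration steps with steps of an ordinary run of $P$, and begin each stage
with $B$ such steps. Theorem \ref{main} is unaffected. For fixed $\eps$ and
large $N$, the expected time is now also $O^*(\sqrt N+\sqrt{\trel H})$.

To see this, let $L_x$ count the visits to $x$ among $t$ consecutive states of
a run, and let $U$ be the set of states visited. A run of this length from $x$
makes at most $\pi(x)(t+H)$ visits to $x$ in expectation, so
$\E\sum_xL_x^2/\pi(x)\le2t(t+H)$. By Cauchy--Schwarz,
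$\E[1/\pi(U)]\le2(1+H/t)$ from any starting state. Recall the standard bounds
$\trel\le H\le2N\trel$ (see \cite{af}). Using successive runs of length
$\lceil8\sigma_0H\rceil$, we see that the initial exploration takes expected
time $O(1+\sigma_0H)=O(\sqrt{\trel H})$. In each stage, with probability at
least $7/8$ we have $1/\sigma\le16(1+H/B)$. The second bound of Lemma
\ref{variance} then gives $\E D\le\eps/16$ once $B$ is a large multiple of
$\sqrt{\trel H}$. From then on each stage is the last with probability at least
$3/4$, and we sum (\ref{stage}) as before.

On simple regular graphs $H=O(n\sqrt{\trel})$ by Oliveira and Peres \cite{op}.
So there this variant runs in time
$O^*(\sqrt n\,\min\{\Phi^{-1},\trel^{3/4}\})$.

\item The chain in Theorem \ref{lower} has large holding probabilities. We have
not determined the best dependence on $\Phi$ for simple graphs, even of bounded
degree. Nor have we treated nonreversible chains. Reversibility is what allows
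an edge of $G$ to be decided from either end.
\end{itemize}

\section{Appendix}

Here we prove the bound on $v=\E_*(Y-1)^2$ that was used above. The parameters
$S$, $B$ and $K$ are fixed.

\begin{lemma}\label{variance}
Suppose that $K=B/\sigma$, or that $K=0$ and $\sigma\ge B/N$. Then
\[
 v\le50\Bigl(\frac{N}{B^2\Phi^2}+\frac1{\sigma B\Phi}\Bigr)
 \qquad\text{and}\qquad v\le\frac{8\,\trel}{\sigma B}.
\]
\end{lemma}

We will bound $v$ by the energy of a flow, counting only the pairs that $G$
leaves uncontracted. Call a pair $\{x,y\}$ \emph{separated} if $c(x,y)>0$ and
$x,y$ lie in different clusters. For $A\subseteq V$, let $w(A)$ be the sum of
$c(x,y)$ over the separated pairs contained in $A$. Put $\kappa=N\sigma/B$. The
next lemma is a weighted form of the sampling lemma of Karger, Klein and Tarjan
\cite{kkt}.

\begin{lemma}\label{sampling}
Under the hypothesis of Lemma \ref{variance}, every fixed set $A$ satisfies
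$\E\,w(A)\le\kappa\,\pi(A)$.
\end{lemma}

\begin{proof}
If $K=0$, then $\kappa\ge1$ and $w(A)\le\pi(A)$. Let $K=B/\sigma$. Let each
pair $\{x,y\}\subseteq A$ arrive at an independent exponential time of rate
$c(x,y)$, so that the pairs that have arrived by time $K$ form the restriction
of $G$ to $A$. Let $w_t$ be the sum of $c(x,y)$ over the pairs in $A$ that join
different components at time $t$. Then $w_t$ is nonincreasing and
$w(A)\le w_K$. Components merge at rate $w_t$, and there are fewer than $|A|$
mergers in all. Hence
\[
 K\,\E w_K\le\int_0^K\E w_t\,dt\le|A|\le N\pi(A). \qedhere
\]
\end{proof}

A \emph{flow} from a probability measure $\mu$ to a probability measure $\mu'$
is an antisymmetric function $\theta(x,y)$ that vanishes when $c(x,y)=0$ and
satisfies $\sum_y\theta(x,y)=\mu(x)-\mu'(x)$ for all $x$. Define
\[
 \En(\theta)=\E\sum_{\{x,y\}\ \rm separated}\frac{\theta(x,y)^2}{c(x,y)},
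\]
where the expectation is over $G$. Our flows will not depend on $G$, which is
why Lemma \ref{sampling} is needed only for fixed sets. Note that $\sqrt\En$
is a seminorm.

\begin{lemma}\label{flow}
Under the hypothesis of Lemma \ref{variance}, there is a flow $\theta$ from
$\pi_S$ to $\pi$ with
\[
 \En(\theta)\le\frac{12}\sigma\Bigl(\frac\kappa{\Phi^2}+\frac1\Phi\Bigr).
\]
\end{lemma}

\begin{proof}
We halve the maximal density repeatedly. Let $u\ge1$, and let $\mu$ be a
probability measure with $\mu\le2u\pi$. For every set $A$ we have
$\mu(A)-u\pi(A)\le u\pi(A)$, and also
$\mu(A)-u\pi(A)\le1-u\pi(A)\le u\pi(A^c)$. Therefore
\[
 \mu(A)-u\pi(A)\le\frac u\Phi\,c(A,A^c).
\]
Apply the max-flow min-cut theorem with supply $\mu(x)$ and sink capacity
$u\pi(x)$ at each state $x$. It gives a probability measure $\mu'\le u\pi$ and
a flow $\theta_u$ from $\mu$ to $\mu'$ such that
\begin{equation}\label{capacity}
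 |\theta_u(x,y)|\le\frac u\Phi\,c(x,y)\qquad\text{for all }x,y.
\end{equation}
Among all such pairs $(\mu',\theta_u)$, choose one that minimizes
$\sum_{x,y}|\theta_u(x,y)|$. This flow has no directed cycles. Let
$A=\{x:\mu'(x)=u\pi(x)\}$, so that $\pi(A)\le1/u$.

We claim that no flow leaves a state outside $A$. Suppose that $x\notin A$ and
$\theta_u(x,y)>0$. Continue along edges of positive flow until a state $z$ with
no outflow is reached. Then $\mu'(z)>0$. Reducing the flow slightly along this
path moves a little of the mass of $\mu'$ from $z$ to $x$. This keeps all the
constraints and contradicts minimality.

So a pair that carries flow either lies within $A$, or carries it from $A$ to
$A^c$. The total flow of the second kind is at most $\mu'(A^c)\le1$, so by
(\ref{capacity}) these pairs contribute at most $u/\Phi$ to $\En(\theta_u)$.
The pairs within $A$ contribute at most $(u/\Phi)^2\,\E w(A)$. By Lemma
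\ref{sampling},
\[
 \En(\theta_u)\le u\Bigl(\frac\kappa{\Phi^2}+\frac1\Phi\Bigr).
\]

Now start from $\mu=\pi_S\le\pi/\sigma$, and apply this step with
$u=2^{r-1},2^{r-2},\dots,1$, where $r=\lceil\log_2(1/\sigma)\rceil$. The final
measure is at most $\pi$, so it equals $\pi$. Let $\theta$ be the sum of the
flows obtained. Since $2^{r-1}<1/\sigma$, we have
$\sum_u\sqrt u\le\sigma^{-1/2}/(1-2^{-1/2})\le\sqrt{12/\sigma}$. The triangle
inequality for $\sqrt\En$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{variance}]
Inner products and norms are those of $L^2(\pi)$. Let $f=\one_S/\sigma-1$. Then
$f$ has mean zero, $\|f\|^2\le1/\sigma$, and $Y-1=B^{-1}\sum_tf(X_t)$. Fix $G$.
Since $Q$ is irreducible with nonnegative spectrum,
\begin{equation}\label{green}
 \E_*\bigl[(Y-1)^2\mid G\bigr]
 =\frac1{B^2}\sum_{t,t'=1}^B\langle f,Q^{|t-t'|}f\rangle
 \le\frac2B\,\langle f,(I-Q)^{-1}f\rangle ,
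\end{equation}
where the inverse is taken on functions of mean zero.

The operator $Q$ vanishes on the kernel of $\Pi$ and preserves the range of
$\Pi$, which consists of the functions that are constant on clusters. For such
a function $h$,
\[
 \langle h,(I-Q)h\rangle=\tfrac12\langle h,(I-P)h\rangle
 =\tfrac12\sum_{\{x,y\}\ \rm separated}c(x,y)\,(h(x)-h(y))^2 .
\]
Splitting $f$ as $(f-\Pi f)+\Pi f$ gives
\begin{equation}\label{sup}
 \langle f,(I-Q)^{-1}f\rangle=\|f-\Pi f\|^2+
 \sup_h\Bigl(2\langle f,h\rangle-\tfrac12\langle h,(I-P)h\rangle\Bigr),
\end{equation}
where $h$ ranges over the functions that are constant on clusters. The first
term is at most $1/\sigma$.

We bound the supremum as in Thomson's principle. Let $\theta$ be the flow of
Lemma \ref{flow}. Then
\[
 \langle f,h\rangle=\sum_x(\pi_S(x)-\pi(x))\,h(x)
 =\sum_{\{x,y\}\ \rm separated}\theta(x,y)\,(h(x)-h(y)).
\]
Since $2\theta z-\frac12cz^2\le2\theta^2/c$ for all real $z$, the supremum is
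at most twice the sum of $\theta(x,y)^2/c(x,y)$ over separated pairs. Averaging
(\ref{green}) over $G$, we obtain
\[
 v\le\frac2B\Bigl(\frac1\sigma+2\En(\theta)\Bigr)
 \le\frac2B\Bigl(\frac1\sigma+\frac{24N}{B\Phi^2}+\frac{24}{\sigma\Phi}\Bigr).
\]
As $\Phi\le1$, this gives the first bound.

For the second bound, let $h$ range over all functions in (\ref{sup}). The
supremum is then at most $2\trel\|f\|^2$. So $v\le2(1+2\trel)/(\sigma B)$,
which suffices because $\trel\ge1/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aldous}
Aldous, D. On simulating a Markov chain stationary distribution when transition
probabilities are unknown. In {\it Discrete Probability and Algorithms}, IMA
Volumes in Mathematics and its Applications {\bf 72}, Springer (1995),
pp.~1--9.

\bibitem{af}
Aldous, D. and Fill, J. {\it Reversible Markov Chains and Random Walks on
Graphs.} Unfinished monograph (2002).

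\bibitem{apers}
Apers, S. Quantum walk sampling by growing seed sets. {\it European Symposium
on Algorithms} (2019). arXiv:1904.11446.

\bibitem{bop}
Ben-Hamou, A., Oliveira, R.~I. and Peres, Y. Estimating graph parameters with
random walks. {\it Mathematical Statistics and Learning} {\bf 1} (2018),
pp.~375--399. arXiv:1709.00869.

\bibitem{bm}
Benjamini, I. and Morris, B. The birthday problem and Markov chain Monte Carlo.
arXiv:math/0701390 (2007).

\bibitem{clp}
Chen, F., Lov\'asz, L. and Pak, I. Lifting Markov chains to speed up mixing.
{\it ACM Symposium on Theory of Computing} (1999), pp.~275--281.

\bibitem{gr}
Goldreich, O. and Ron, D. On testing expansion in bounded-degree graphs.
{\it ECCC} TR00-020 (2000).

\bibitem{js}
Jerrum, M. and Sinclair, A. Approximating the permanent. {\it SIAM Journal on
Computing} {\bf 18} (1989), pp.~1149--1178.

\bibitem{kkt}
Karger, D., Klein, P. and Tarjan, R. A randomized linear-time algorithm to find
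minimum spanning trees. {\it Journal of the ACM} {\bf 42} (1995), pp.~321--328.

\bibitem{lw}
Lov\'asz, L. and Winkler, P. Exact mixing in an unknown Markov chain.
{\it Electronic Journal of Combinatorics} {\bf 2} (1995), \#R15.

\bibitem{op}
Oliveira, R.~I. and Peres, Y. Random walks on graphs: new bounds on hitting,
meeting, coalescing and returning. {\it Workshop on Analytic Algorithmics and
Combinatorics} (2019), pp.~119--126.

\bibitem{pw}
Propp, J. and Wilson, D. How to get a perfectly random sample from a generic
Markov chain and generate a random spanning tree of a directed graph.
{\it Journal of Algorithms} {\bf 27} (1998), pp.~170--217.

\end{thebibliography}
\end{document}
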